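# The exact price of subquadratic memory in streaming cointegration analysis

Claude

*Autonomous unpublished manuscript*

Cointegration analysis is the canonical analysis of the levels and differences of an integrated time series. We determine how accurately its target, the cointegrating vectors, can be estimated in one pass without storing a covariance matrix. The stream is a Gaussian triangular system with $p$ trends integrated of known order $d$ and a known, fixed number of cointegrating relations. Its short-run dynamics are unknown, but uniformly summable and well conditioned. We construct a stochastic approximation process that stores $O(p)$ numbers and is superconsistent, with error $O((p/T)^d)$ after $T$ observations. When $p$ and $T/p$ tend to infinity, we find the minimax risk together with its constant. For $d=1$, the normalized risk is asymptotic to $4p^2/T^2$ with unlimited memory, and to $16p^2/T^2$ with $M$ bits whenever $p\log T\ll M\ll p^2$. For general $d$, such a budget multiplies the number of observations needed by exactly $2d$. The lower bound applies to all algorithms.

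Keywords: canonical analysis; cointegration; Fisher information; memory lower bounds; stochastic approximation; streaming data

## 1. Introduction

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a random vector or matrix $A$, $\|A\|_m$ is the $L^m$ norm of $|A|$ or $\|A\|$. The backward difference is $\Delta$, and $\mathcal I(\cdot\,;\cdot)$ is mutual information in nats. The letter $c$ denotes positive constants that may change from line to line. For an integer $d\ge1$, let $b_d=2d\sin(\pi/2d)$, so that $b_1=2$ and

$$\frac1\pi\int_0^\infty\frac{du}{u^{2d}+s}=\frac{s^{1/(2d)-1}}{b_d},\qquad s>0.\tag{1}$$

Monnez (preprint) estimates the canonical components of a data stream by running regression processes in parallel with an extended Oja process. He distinguishes processes that use all past data, through accumulated moment matrices, from those that use only current data, and reports that the former are usually faster. This raises a question: how much accuracy must be lost when the moment matrices cannot be stored?

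For independent observations in fixed dimension, little is lost. Averaged regression processes are asymptotically efficient with linear memory (Polyak and Juditsky 1992). The first canonical pair can be estimated at the parametric rate, up to logarithms (Bhatia et al. 2018). We answer the question for a principal use of canonical analysis on dependent data, and there the answer is different.

A nonstationary series $Z_t$ is cointegrated when some linear combinations of its components are stationary. Johansen (1988) estimates these combinations by the canonical analysis of $Z_{t-1}$ and $\Delta Z_t$. In fixed dimension the error has order $1/T$, a property called superconsistency (Stock 1987). We use the triangular parametrization of Phillips (1991), extended to higher orders of integration as in Stock and Watson (1993). Under the assumptions of Section 2, with $p$ trends of order $d$, we prove three results.

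- A process with linear memory has risk $O((p/T)^{2d})$ in every dimension, once $T/p$ exceeds a constant.
- As $p\to\infty$ and $T/p\to\infty$, the minimax risk with unlimited memory is asymptotic to $(b_dp/T)^{2d}$. Its constant can be approached with $O(p^2+p\log T)$ bits.
- In the same limit, every procedure with $o(p^2)$ bits has maximal risk at least $(1-o(1))(2d\,b_dp/T)^{2d}$. This constant can be approached with $O(p\log T)$ bits.

The loss therefore persists even when the stream is far longer than the dimension. We do not treat rank selection or non-Gaussian innovations. Our benchmark is the unrestricted minimax risk, and we make no claim about Johansen's estimator itself in growing dimension.

Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) study batch cointegration tests in high dimension. The recursive method of Zhang, Zhou and Chen (2021) updates full matrices. Memory lower bounds for regression are known for independent, essentially noiseless Gaussian samples (Sharan, Sidford and Valiant 2019, OpenAI 2026) and for worst-case streams (Dagan, Kur and Shamir 2019). We know of no earlier superconsistency theorem for linear-memory processes with many trends, and of no memory lower bound for cointegration.

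Several ingredients are borrowed. Low-frequency transforms come from Müller and Watson (2008) and Phillips (2014). Our gains follow the scalar variance recursion of online Bayesian learning (Opper 1998). Handling the unknown metric by an auxiliary process follows the principle used by Monnez. Barnes, Han and Özgür (2020) and Wu, Wang and Deng (2026) bound the Fisher information of a finite message or state. Our bound of this kind, Lemma 3, uses a Gaussian perturbation from stochastic localization (Eldan 2020) and the combination of scores in Blachman (1965). It also uses many posterior copies to offset the memory, a role played by high moments in Raz (2017).

Section 2 gives the model. Section 3 defines the processes and bounds their risks (Theorems 1, 2, 3). Section 4 gives the lower bounds (Theorem 4) and the exact minimax risks (Corollary 1). All proofs are in Section 5.

## 2. Cointegrated streams and procedures with bounded memory

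Fix integers $r,d\ge1$ and a real $K\ge1$. For $t=1,\dots,T$ we observe $(y_t,x_t)\in\mathbb R^r\times\mathbb R^p$, where

$$y_t=\Theta^Tx_t+u_t,\qquad \Delta^dx_t=v_t,\qquad x_t=0\ \text{ for }t\le0.$$

The cointegrating vectors are the rows of $(I,-\Theta^T)$. Assume:

(H1) $(u_t^T,v_t^T)^T=\sum_{j\ge0}C_j\varepsilon_{t-j}$, where the $\varepsilon_t$, $t\in\mathbb Z$, are independent standard Gaussian vectors and $\sum_j(1+j)\|C_j\|\le K$.

(H2) With $C=\sum_jC_j$, the long-run covariance $\Omega=CC^T$ satisfies $\Omega\succeq K^{-2}I$.

(H3) $\|\Theta\|\le K$.

Only $r,d,K$ are known. Serial correlation and correlation between $u$ and $v$ are allowed. The *white model* is the case $C_0=I$ and $C_j=0$ for $j\ge1$. Define

$$\Sigma=\Omega_{vv},\qquad\Gamma=\Sigma^{-1}\Omega_{vu},\qquad\Omega_0=\Omega_{uu}-\Gamma^T\Sigma\Gamma .$$

The eigenvalues of $\Sigma$ and $\Omega_0$ lie in $[K^{-2},K^2]$. We use the normalized loss

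$$\ell(\hat\Theta)=r^{-1}\big\|\Sigma^{1/2}(\hat\Theta-\Theta)\Omega_0^{-1/2}\big\|_F^2 .$$

An *$M$-bit procedure* has at each time a state $S_t$ taking at most $2^M$ values. The state $S_t$ is a measurable function of $t$, $S_{t-1}$, $(y_t,x_t)$ and an independent random seed. The estimate is a function of $S_T$ and the seed. Computation is unrestricted, and deterministic coefficients such as step sizes are not counted as memory.

Let $R(p,T,M)$ be the infimum over these procedures of $\sup E\ell$, the supremum being over all models satisfying H1–H3. The value $M=\infty$ allows every estimator. Throughout,

$$\tau=(p/T)^d .$$

The asymptotic results assume:

(H4) $p\to\infty$ and $T/p\to\infty$, with $r,d,K$ fixed.

## 3. Stochastic approximation for streaming cointegration analysis

We describe the processes for $r=1$, writing $\theta,\gamma,\sigma^2$ for $\Theta,\Gamma,\Omega_0$. For $r>1$ they are applied to each component of $y_t$.

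### 3.1 Failure of the usual gradient process

The direction of a random walk turns very slowly. A process that corrects its estimate only along $x_t$ therefore explores few directions.

**Proposition 1.** *Consider the white model with $r=d=1$ and $p\ge4$. Let $\theta_0=0$ and*
$$\theta_t=\theta_{t-1}+a_tx_t(y_t-x_t^T\theta_{t-1}),$$
*where $a_t$ is any function of $x_1,\dots,x_t$ with $0\le a_t|x_t|^2\le2$. Then*
$$\sup_{|\theta|=1}E|\theta_T-\theta|^2\ge1-\frac{3+2\log T}{p}.$$

### 3.2 Low-frequency transforms

Let $D_h$ be the $(h-d,h)$ matrix of $d$th differences. Write its singular value decomposition as
$$D_h\varphi_k=\omega_k\chi_k,\qquad D_h^T\chi_k=\omega_k\varphi_k,\qquad 0<\omega_1\le\dots\le\omega_{h-d}.$$
The $\varphi_k$ are indexed by $1,\dots,h$ and the $\chi_k$ by $d+1,\dots,h$. For $d=1$ they are discrete cosines and sines.

**Lemma 1.** *We have*
$$\Big(2\sin\frac{\pi(k-1)}{2h}\Big)^d\le\omega_k\le\Big(\frac{\pi(k+d)}h\Big)^d .$$
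*If $w$ is $\varphi_k$ or $\chi_k$, extended by zero to $\mathbb Z$, then $|\Delta w|^2\le c/h$, with $c$ depending only on $k$ and $d$.*

A *segment* is a set of $h$ consecutive times, numbered locally from 1 to $h$. Its transforms at frequency $k$ are

$$X_k=\sum_t\chi_k(t)v_t=\omega_k\sum_t\varphi_k(t)x_t,\qquad Y_k=\sum_t\varphi_k(t)y_t,\qquad V_k=\sum_t\varphi_k(t)v_t .$$

They are computed recursively with $O(p)$ registers. With $U_k=\sum_t\varphi_k(t)u_t$, they satisfy

$$Y_k=\omega_k^{-1}\theta^TX_k+U_k .$$

Let $X_k^\circ,V_k^\circ,U_k^\circ$ be the same sums of $v$ and $u$, with $(u_t,v_t)$ replaced by $C\varepsilon_t$. Then

$$X_k^\circ=\Sigma^{1/2}g_k,\qquad U_k^\circ=\gamma^TV_k^\circ+\sigma\xi_k .\tag{2}$$

The $g_k\in\mathbb R^p$ and $\xi_k\in\mathbb R$, over all frequencies and disjoint segments, are independent and standard Gaussian. They depend only on the innovations of their own segment.

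**Lemma 2.** *Take any disjoint segments of length at least $h$, and frequencies $k\le n$. Under H1, the coordinates of all the $X_k-X_k^\circ$ form a centered Gaussian vector with covariance at most $(c/h)I$, where $c=c(n,d,K)$. The same holds for $V-V^\circ$ and for $U-U^\circ$.*

### 3.3 A superconsistent process

Choose integers $A$ and $h_0$. Let $N=Ap$ and $h_l=\lceil h_0\exp(l/(8dK^4))\rceil$. Step $l$ uses $N$ new segments of length $h_l$, at the single frequency $k=2$. With $\omega=\omega_2$ and $\tilde\theta_0=0$, define

$$\tilde\theta_l=\tilde\theta_{l-1}+\frac{\omega}{K^2N}\sum_{i=1}^NX_i\big(Y_i-\omega^{-1}\tilde\theta_{l-1}^TX_i\big).\tag{3}$$

The sum is accumulated one segment at a time. The estimate at time $T$ is the result of the last completed step.

**Theorem 1.** *Assume H1–H3. There are $A,h_0,c$, depending only on $r,d,K$, such that for all $p\ge1$ and $T\ge cp$ the process (3) satisfies $\|\tilde\Theta-\Theta\|_4\le c\tau$. It takes $O(p)$ operations per observation and has an implementation with $O(p\log T)$ bits and risk at most $c\tau^2$.*

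### 3.4 A process with the optimal constant

Fix $\eta\in(0,1/6)$ and integers $\alpha,J$. The horizon $T$ is known here. The process has three stages.

**1) Initial estimate.** Run (3) on the first $\lfloor\eta T\rfloor$ observations, obtaining $\tilde\theta$. By Theorem 1, we can fix a constant $s_0\ge(2db_d/(1-5\eta))^{2d}$ with $E\ell(\tilde\theta)\le s_0\tau^2$.

**2) Metric and endogeneity.** A *short batch* consists of $N'=\lceil p(T/p)^{1/3}\rceil$ new segments of length $h'=\lceil(T/p)^{1/3}\rceil$, used at frequency 2. To approximate $\Sigma^{-1}g$ for a stored vector $g$, start from $w=0$ and apply

$$w\leftarrow w+K^{-2}\Big(g-\frac1{N'}\sum_iX_iX_i^Tw\Big)\tag{4}$$

on $\lceil\log(T/p)\rceil$ successive short batches. The result has the form $Wg$, for a random matrix $W$ that is never formed. Use one short batch to compute
$$\hat g=\frac1{N'}\sum_iV_i\big(Y_i-\omega_2^{-1}\tilde\theta^TX_i\big),$$
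and then use (4) to compute $\hat\gamma=W\hat g$.

**3) Main stage.** There are $J$ epochs. Each has $\lfloor(1-2\eta)p/(\alpha J)\rfloor$ new segments of length $h=\lceil\alpha T/p\rceil$, used at frequencies $2\le k\le\alpha^2$. Let $i$ run over the pairs of a segment and a frequency in epoch $j$, and put $\kappa_i=\tau^2/\omega_i^2$. Starting from $\hat\theta_0=\tilde\theta$, define for $j=0,\dots,J-1$:

$$F_j=\sum_i\frac{\kappa_i}{1+\kappa_is_j},\qquad\frac1{s_{j+1}}=\frac1{s_j}+\frac{F_j}{p+1},$$

$$\rho_i=Y_i-\omega_i^{-1}\hat\theta_j^TX_i-\hat\gamma^TV_i,\qquad
\hat\theta_{j+1}=\hat\theta_j+\frac{\tau s_{j+1}}{p+1}\,W_j\sum_i\frac{\sqrt{\kappa_i}}{1+\kappa_is_j}X_i\rho_i .\tag{5}$$

Here $W_j$ is applied by running (4) after the epoch. Under H4 the short batches take $o(T)$ observations in total, so the process ends before time $T$.

**Theorem 2.** *Assume H1–H4. For $\alpha$ and $J$ large enough, depending on $\eta,d,K$,*
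$$\limsup\ \tau^{-2}\sup E\ell(\hat\Theta_J)\le\Big(\frac{2d\,b_d}{1-4\eta}\Big)^{2d}.$$
*The process takes $O(p)$ operations per observation and can be implemented with $O(p\log T)$ bits. The implied constants depend on $\eta,r,d,K$.*

### 3.5 Case of quadratic memory

Keep stages 1 and 2, and collect a single epoch, so that $J=1$. Store its $O(p)$ residuals $\rho_i$. Also store the vectors $\bar X_i$ obtained by rounding each coordinate of $X_i$ to a multiple of a constant $\delta$, independently at random and without bias. With $\bar H=\sum_i\kappa_i\bar X_i\bar X_i^T$, return

$$\hat\theta=\tilde\theta+\tau\bar H^{-1}\sum_i\sqrt{\kappa_i}\,\bar X_i\rho_i .\tag{6}$$

Return $\tilde\theta$ instead if $\bar H\succeq c_0pI$ fails or if $\sum_i|\bar X_i|^2>c_1p^2$.

**Theorem 3.** *Assume H1–H4. For suitable constants $\alpha,\delta,c_0,c_1$, this procedure can be implemented with $O(p^2+p\log T)$ bits, and*
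$$\limsup\ \tau^{-2}\sup E\ell(\hat\Theta)\le\Big(\frac{b_d}{1-5\eta}\Big)^{2d}.$$

## 4. Lower bounds and exact minimax risks

### 4.1 The Fisher information retained from a block

Let $\vartheta$ be a random vector in $\mathbb R^q$ and $\mathcal F$ a $\sigma$-field. Call the pair *regular* if, given $\mathcal F$, the density of $\vartheta$ is a nondegenerate Gaussian density times a positive bounded $C^1$ function with bounded gradient. Let $\psi$ be the gradient of the logarithm of this density, and put
$$\iota(\mathcal F)=q^{-2}E|\psi|^2 .$$
For an $\mathcal F$-measurable estimator $\hat\vartheta$, integration by parts gives $E(\hat\vartheta-\vartheta)^T\psi=q$. This yields the van Trees inequality (Gill and Levit 1995):

$$E|\hat\vartheta-\vartheta|^2\ge1/\iota(\mathcal F).\tag{7}$$

**Lemma 3.** *Let $(\vartheta,\mathcal F)$ be regular, with $E|\vartheta|^2\le L$ and $\iota=\iota(\mathcal F)<\infty$. Let $n\le q$ and*
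$$Y=\Lambda G\vartheta+\xi,\qquad\Lambda=\operatorname{diag}(\sqrt{\kappa_1},\dots,\sqrt{\kappa_n}),\qquad0<\kappa_k\le L.$$
*Here the $(n,q)$ matrix $G$ and the vector $\xi$ have independent standard Gaussian entries, independent of $(\vartheta,\mathcal F)$. Let $S$ be a possibly randomized function of $(\mathcal F,G,Y)$ with at most $2^M$ values, and let $\mathcal F'=\mathcal F\vee\sigma(S)$. Then $(\vartheta,\mathcal F')$ is regular and*
$$\iota(\mathcal F')\le\iota+\frac1q\sum_{k=1}^n\frac1{\kappa_k^{-1}+\iota^{-1}}+c(L)\,\frac nq\Big(\frac nq+\frac M{nq}\Big)^{1/5}.$$

Keeping the whole block would add $q^{-1}\sum_k\kappa_k$ to $\iota$. With a short message, the present uncertainty $1/\iota$ acts as additional noise.

### 4.2 Application to cointegrated streams

**Theorem 4.** *Assume H4, and restrict the supremum to the white model with $\|\Theta\|\le K$.*

*(a) Every sequence of procedures with $M=o(p^2)$ bits satisfies $\liminf\tau^{-2}\sup E\ell\ge(2d\,b_d)^{2d}$.*

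*(b) Every sequence of estimators satisfies $\liminf\tau^{-2}\sup E\ell\ge b_d^{2d}$.*

Letting $\eta\to0$ in Theorems 2 and 3 gives the main result.

**Corollary 1.** *Under H4, over the class H1–H3,*
$$R(p,T,M)\sim\begin{cases}(2d\,b_d\,p/T)^{2d}&\text{if }M/(p\log T)\to\infty\text{ and }M/p^2\to0,\\[2pt](b_d\,p/T)^{2d}&\text{if }M/(p^2+p\log T)\to\infty\text{ or }M=\infty.\end{cases}$$
*In the first case, $R(p,2dT,M)\sim R(p,T,\infty)$. For $d=1$ the two risks are asymptotic to $16p^2/T^2$ and $4p^2/T^2$.*

## 5. Proofs

We use two standard lemmas.

**Lemma A** (Davidson and Szarek 2001). *Let $G$ be a standard Gaussian $(N,p)$ matrix. With probability at least $1-2e^{-t^2/2}$, $\sqrt N-\sqrt p-t\le|Gw|\le\sqrt N+\sqrt p+t$ for every unit vector $w$. Consequently,*
$$\|G\|_m\le c\sqrt{N+p+m},\qquad\|G^TG/N-I\|_m\le c\Big(\sqrt{\tfrac{p+m}N}+\tfrac{p+m}N\Big).$$

**Lemma B** (see El Alaoui and Montanari 2022 for (ii)). *Let $\xi$ be standard Gaussian and independent of a vector $Q$ with finite fourth moment.*

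*(i) $\mathcal I(Q;Q+\xi)\le E|Q|^2/2$.*

*(ii) If $P_t=\operatorname{Cov}(Q\mid\sqrt tQ+\xi)$, then $E\operatorname{tr}P_s-E\operatorname{tr}P_t=\int_s^tE\|P_u\|_F^2\,du$ for $s\le t$.*

*(iii) For every $\sigma$-field $\mathcal G$, $E\,|E[\xi\mid\mathcal G]|^2\le2\,\mathcal I(\xi;\mathcal G)$.*

### Proof of Proposition 1

Let $P_t=(I-a_tx_tx_t^T)P_{t-1}$ with $P_0=I$, so that $\|P_t\|\le1$. Given the regressors, $\theta_T-\theta$ has mean $-P_T\theta$. Averaging over the unit sphere bounds the supremum below by $E\|P_T\|_F^2/p$.

Let $\Pi_t$ be the projector onto $x_t^\perp$ and put $H_t=\|\Pi_tP_t\|_F^2\le p-1$. Then $H_1=p-1$ and $\Pi_{t+1}P_{t+1}=\Pi_{t+1}P_t$. Let $\beta_t$ be the conditional mean of the squared sine of the angle between $x_t$ and $x_{t+1}$. It satisfies $\beta_t\le p/|x_t|^2$. Rotational symmetry about $x_t$ gives
$$E[\Pi_{t+1}\mid x_1,\dots,x_t]\succeq\Big(1-\frac{\beta_t}{p-1}\Big)\Pi_t .$$
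Thus $EH_{t+1}\ge EH_t-E\beta_t$. Since $E\beta_t\le p/((p-2)t)\le2/t$, we get $E\|P_T\|_F^2\ge EH_T\ge p-3-2\log T$. ∎

### Proof of Lemma 1

The matrix $D_h$ consists of $h-d$ rows of the cyclic $d$th difference matrix of order $h$. Hence $D_hD_h^T$ is a principal submatrix of a circulant matrix whose $i$th smallest eigenvalue is $(2\sin(\pi\lfloor i/2\rfloor/h))^{2d}$. Cauchy interlacing gives the bounds on $\omega_k$.

On its index interval, $w$ has norm 1 and its $d$th differences have norm at most $\omega_k\le ch^{-d}$. A partial summation has operator norm at most $h$. Summing $d$ times gives $w=P+f$, where $P$ is a polynomial of degree less than $d$, $|f|\le c$ and $|\Delta f|\le c/h$ on the interval.

Thus $|P|\le c$. Equivalence of norms on polynomials of bounded degree, after rescaling to $[0,1]$, gives $|\Delta P|\le c/h$. The interior differences of $w$ therefore have norm at most $c/h$. Together with $|w|=1$, this gives $\max_t|w(t)|\le ch^{-1/2}$, which bounds the two boundary jumps. ∎

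### Proof of Lemma 2

The Beveridge–Nelson decomposition (Phillips and Solo 1992) reads
$$(u_t^T,v_t^T)^T-C\varepsilon_t=-\Delta\zeta_t,\qquad\zeta_t=\sum_{j\ge0}\Big(\sum_{i>j}C_i\Big)\varepsilon_{t-j}.$$
By H1, $\operatorname{Var}(\sum_tf_t^T\zeta_t)\le K^2\sum_t|f_t|^2$ for every finitely supported deterministic sequence $f$.

A linear form in the errors, with coefficient vectors $\lambda_i$, equals $-\sum_tf_t^T\Delta\zeta_t$ with $f=\sum_iw_i\lambda_i$, where the $w_i$ are the weights. Summation by parts bounds its variance by $K^2\sum_t|\Delta f_t|^2$. At each time at most $2n$ of the $\Delta w_i$ are nonzero. By Lemma 1, the variance is at most $(c/h)\sum_i|\lambda_i|^2$. ∎

Adding an independent Gaussian vector and applying Jensen's inequality gives a useful consequence. The mean of any convex function of these errors is at most its mean for independent $N(0,c/h)$ entries. Lemma A therefore applies to the errors. Below, $X,V,U$ denote the matrices whose rows are the transforms in a batch.

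### Proof of Theorem 1

We first take $r=1$ and use exact arithmetic. Let $\hat\Sigma_l=X^TX/N$ at step $l$. The error $e_l=\tilde\theta_l-\theta$ satisfies
$$e_l=(I-K^{-2}\hat\Sigma_l)e_{l-1}+\beta_l,\qquad\beta_l=\frac{\omega\,X^TU}{K^2N}.$$
Lemmas 1, 2 and A give $\|\beta_l\|_8\le ch_l^{-d}$.

Put $\Phi_l=\|X^{\circ T}X^\circ/N-\Sigma\|$ and $B_l=\|X-X^\circ\|^2/N$. Then
$$\|\hat\Sigma_l-\Sigma\|\le\Phi_l+2\sqrt{(K^2+\Phi_l)B_l}+B_l ,$$
and hence
$$\|I-K^{-2}\hat\Sigma_l\|\le1-\tfrac12K^{-4}+2\Phi_l+3K^6B_l .$$

The $\Phi_l$ are independent. By Lemma A, $Ee^{32\Phi_l}\le e^{K^{-4}}$ for $A$ large, uniformly in $p$. By the convex comparison above, for $h_0$ large and any set $\mathcal L$ of steps,
$$E\exp\Big(48K^6\sum_{l\in\mathcal L}B_l\Big)\le e^{|\mathcal L|K^{-4}}.$$
The inequality $1+x\le e^x$ and Cauchy–Schwarz now give
$$\Big\|\prod_{l\in\mathcal L}\|I-K^{-2}\hat\Sigma_l\|\Big\|_8\le e^{-|\mathcal L|K^{-4}/4}.$$
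Since $h_l^{-d}$ has order $e^{-lK^{-4}/8}$, expanding the recursion and applying Hölder's inequality yields $\|e_l\|_4\le ch_l^{-d}$. The first $l$ steps use at most $cph_l$ observations. The last completed step thus has $h_l\ge T/(cp)$, and $\|e_l\|_4\le c\tau$.

*Several relations.* The process is linear in $y$. For a unit vector $w$, $\tilde\Theta w$ is the estimate for the series $w^Ty_t$, which satisfies H1–H3 with $\sigma^2=w^T\Omega_0w$. Taking $w$ in an orthonormal eigenbasis of $\Omega_0$ writes $\ell$ as an average of $r$ scalar losses.

*Finite precision.* Use fixed-point registers of range $T^{m_1}$ and precision $T^{-m_2}$, and return 0 after an overflow. Given $m_1$ and any $m_3$, a large enough constant $m_2$ ensures that each vector update before overflow differs from the exact formula by at most $T^{-m_3}$.

For $m_3$ large, our bounds are unaffected by arbitrary additive errors of this size. All registers of the perturbed recursion have second moments bounded by a fixed power of $T$. For $m_1$ large, Markov's inequality bounds the probability of overflow by $cT^{-2d-1}$, and the loss on that event is bounded. Hence $O(\log T)$ bits per register suffice. ∎

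The last two arguments apply equally to Theorems 2 and 3. We prove those theorems for $r=1$ in exact arithmetic. All limits are uniform over H1–H3.

### Proof of Theorem 2

*Auxiliary processes.* On a short batch, Lemmas 2 and A give $\|\hat\Sigma-\Sigma\|_m\le cm(p/T)^{1/6}$, where $\hat\Sigma=X^TX/N'$. One application of (4) replaces $W-\Sigma^{-1}$ by
$$(I-K^{-2}\hat\Sigma)(W-\Sigma^{-1})+K^{-2}(\Sigma-\hat\Sigma)\Sigma^{-1}.$$
There are $\lceil\log(T/p)\rceil$ applications, and $\|I-K^{-2}\Sigma\|\le1-K^{-4}$. Hölder's inequality gives $\|W-\Sigma^{-1}\|_m\to0$ for every fixed $m$.

Next,
$$\hat g=V^TU/N'-\omega_2^{-1}(V^TX/N')(\tilde\theta-\theta).$$
The distance from the first term to $\Omega_{vu}$ tends to zero in every $L^m$. The second term has $L^{7/2}$ norm $O(h'^d\tau)=o(1)$. Thus $\|\hat\gamma-\gamma\|_3\to0$.

*Comparison with an ideal recursion.* Put $z_j=\Sigma^{1/2}(\hat\theta_j-\theta)/(\sigma\tau)$. In (5), replace the transforms by their versions (2), $W_j$ by $\Sigma^{-1}$ and $\hat\gamma$ by $\gamma$. This gives $z_0^\circ=z_0$ and
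$$z^\circ_{j+1}=z^\circ_j+\frac{s_{j+1}}{p+1}\sum_i\frac{\sqrt{\kappa_i}}{1+\kappa_is_j}\,g_i\big(\xi_i-\sqrt{\kappa_i}\,g_i^Tz^\circ_j\big).$$

Both recursions are affine. An epoch has $O(p)$ terms, the $\kappa_i$ are bounded by Lemma 1, and the gain is $O(1/p)$. Since $h\to\infty$, Lemmas 2 and A show that the two linear parts are bounded in every $L^m$ and that their difference tends to zero in every $L^m$. The same statements hold for the constant parts in $L^{5/2}$. As $J$ is fixed and $z_0$ is bounded in $L^4$, Hölder's inequality gives $\|z_J-z_J^\circ\|_2\to0$. This comparison needs no independence.

In the ideal recursion the new $g_i,\xi_i$ are independent of $z_j^\circ$, and $E|(g_ig_i^T-I)z|^2=(p+1)|z|^2$ for fixed $z$. If $E|z_j^\circ|^2\le s_j$, then
$$E|z^\circ_{j+1}|^2\le\Big(1-\frac{s_{j+1}F_j}{p+1}\Big)^2s_j+\frac{s_{j+1}^2F_j}{p+1}=s_{j+1}.$$
So $E|z_J^\circ|^2\le s_J$, and it remains to bound $s_J$.

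*The variance recursion.* By Lemma 1, $\kappa_k^{-1}\le(\pi(k+d)/\alpha)^{2d}$. As $\alpha\to\infty$, the Riemann sum
$$\frac1\alpha\sum_{k=2}^{\alpha^2}\frac1{(\pi(k+d)/\alpha)^{2d}+s}$$
tends to the integral (1), uniformly for $s\in[1,s_0]$. For $\alpha$ large, and then $p$ large, the sum over one epoch therefore satisfies
$$\frac1{p+1}\sum_i\frac{\kappa_i}{1+\kappa_is}\ge\frac{1-3\eta}{Jb_d}\,s^{1/(2d)-1},\qquad1\le s\le s_0.\tag{8}$$
The $s_j$ decrease, so we may assume that they all exceed 1. For $J$ large, (8) and a first-order expansion give
$$s_{j+1}^{-1/(2d)}\ge s_j^{-1/(2d)}+\frac{1-4\eta}{2d\,b_dJ}.$$
Summing over $j$ proves the theorem. ∎

### Proof of Theorem 3

Take $\alpha$ large enough that (8) holds with $J=1$ and that the number $N=O(p)$ of transforms exceeds $2p$. Let $H=\sum_i\kappa_ig_ig_i^T$, and let $H_i$ be this sum without its $i$th term. The $\kappa_i$ are bounded above and away from zero. By Lemma A, with probability tending to 1, all these matrices are at least $cpI$.

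Use the leave-one-out identity (Silverstein and Bai 1995)
$$p=\sum_i\frac{\kappa_iq_i}{1+\kappa_iq_i},\qquad q_i=g_i^TH_i^{-1}g_i .$$
When $H_i\succeq cpI$, the conditional variance of $q_i$ is $O(1/p)$ and its conditional mean differs from $t=\operatorname{tr}H^{-1}$ by $O(1/p)$. Hence
$$1=\frac1p\sum_i\frac{\kappa_it}{1+\kappa_it}+o_P(1).$$
The sum increases with $t$. By (8), $t\le(b_d/(1-4\eta))^{2d}$ with probability tending to 1. The ideal version of (6) has normalized error $H^{-1}\sum_i\sqrt{\kappa_i}g_i\xi_i$, whose conditional mean square is $t$.

Given the data, the rounding errors are independent, centered and bounded by $\delta$. Their matrix has norm $O(\delta\sqrt p)$ in every $L^m$, and also with probability tending to 1 (Vershynin 2018, Theorem 4.4.5). For suitable $c_0,c_1$ and small $\delta$, the two tests in Section 3.5 are therefore passed with probability tending to 1.

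On the intersection of these events, the resolvent identity and the estimates in the preceding proof bound the $L^2$ distance between the actual and ideal normalized errors by $c\delta+o(1)$. The complement contributes $o(1)$, because the normalized error of the procedure is bounded in $L^{5/2}$. A small $\delta$ gives the stated risk.

Finally, there are $2^{O(p^2)}$ arrays of $Np$ multiples of $\delta$ with sum of squares at most $c_1p^2$. This gives the memory bound. ∎

### Proof of Lemma 3

Constants here depend only on $L$. Given $\mathcal F$, the probability of each value of $S$ is a smooth function of $\vartheta$ with bounded gradient. It is either everywhere positive or identically zero. This proves regularity.

The new score is $\psi+a$, where
$$a=E[G^T\Lambda\xi\mid\vartheta,\mathcal F,S].$$
Since $E[a\mid\vartheta,\mathcal F]=0$, we have
$$\iota(\mathcal F')=\iota+q^{-2}E|a|^2,\qquad E|a|^2=E\,a^TG^T\Lambda\xi,\qquad\|a\|_4\le c\sqrt{qn}.\tag{9}$$
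Let $\delta^5=n/q+M/(nq)$. If $\delta>1$, the result follows from (9). Assume $\delta\le1$.

*1) A small increase of the signal.* Apply Lemma B(ii) to $Q=\Lambda G\vartheta$, conditionally on $(\mathcal F,G)$. Since $E\operatorname{tr}P_1\le n$, some $t\in[1,1+\delta]$ has $E\|P_t\|_F^2\le n/\delta$.

The original $Y$ can be simulated from $\sqrt tQ+\xi$ by rescaling and adding independent noise. We may thus replace $\Lambda$ by $\sqrt t\Lambda$ without changing the joint law of $(\vartheta,\mathcal F,S)$. The main term in the lemma changes by at most $c\delta n/q$. After this replacement, put
$$\mathcal D=(\mathcal F,G,Y,S),\qquad\hat\xi=E[\xi\mid\mathcal D],\qquad P=\operatorname{Cov}(\xi\mid\mathcal D).$$
Then $E\|P\|_F^2\le4n/\delta$.

Let $\Pi$ be the spectral projector of $P$ for eigenvalues at most $\delta^{-3}$. Decompose
$$\xi=\hat\xi+\zeta+\zeta',\qquad\zeta=\Pi(\xi-\hat\xi).$$
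We have $E|\zeta'|^2\le\delta^3E\|P\|_F^2\le4\delta^2n$. Hence
$$|E\,a^TG^T\Lambda\zeta'|\le c\|a\|_4\|G\|_4\|\zeta'\|_2\le c\delta qn.\tag{10}$$

*2) The term $\zeta$.* Given $\mathcal D$, draw $n$ independent copies $\vartheta_1,\dots,\vartheta_n$ from the posterior law of $\vartheta$. Let $a_i,\zeta_i$ be the corresponding values of $a,\zeta$. Let $z_i$ be independent standard Gaussian vectors in $\mathbb R^n$, and define
$$Z=\sum_{i=1}^n\Lambda(\zeta_i+z_i)a_i^T,\qquad\mathcal G=\sigma\big(\mathcal F,S,(\vartheta_i,\zeta_i+z_i)_{i\le n}\big).$$
The matrix $Z$ is $\mathcal G$-measurable, and $E\operatorname{tr}(G^TZ)=n\,E\,a^TG^T\Lambda\zeta$.

Recall that $G$ is independent of $\mathcal F$ and that the copies are independent given $\mathcal D$. The chain rule and Lemma B(i) give
$$\begin{aligned}\mathcal I(G;\mathcal G)&\le M\log2+n\big[\mathcal I(\mathcal D;\vartheta\mid\mathcal F)+\mathcal I(\mathcal D;\zeta_1+z_1\mid\mathcal F,S,\vartheta_1)\big]\\&\le M\log2+\tfrac n2\big(E|\Lambda G\vartheta|^2+E|\zeta|^2\big)\le M+cn^2 .\end{aligned}$$
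By Lemma B(iii), $E\|E[G\mid\mathcal G]\|_F^2\le c(M+n^2)=c\delta^5qn$.

Since $\operatorname{Cov}(\zeta\mid\mathcal D)\preceq\delta^{-3}I$, Cauchy–Schwarz applied to each column gives
$$\|E[\zeta a^T\mid\mathcal D]\|_F^2\le\delta^{-3}E[|a|^2\mid\mathcal D].$$
Also $\|\zeta\|_4\le c\sqrt n$. Separating the diagonal and off-diagonal terms,
$$E\|Z\|_F^2\le cn\,E\big[|\zeta_1+z_1|^2|a_1|^2\big]+cn^2\delta^{-3}E|a|^2\le c\delta^{-3}qn^3 .$$
Cauchy–Schwarz for $E\operatorname{tr}(E[G\mid\mathcal G]^TZ)$ now yields
$$|E\,a^TG^T\Lambda\zeta|\le\frac cn\sqrt{\delta^5qn\cdot\delta^{-3}qn^3}=c\delta qn.\tag{11}$$

*3) The term $\hat\xi$.* Put $\nu=\Lambda\hat\xi$ and $\Xi=GG^T/q-I$. Then $\|\nu\|_4\le c\sqrt n$, and Lemma A gives $\|\Xi\|_4\le c\sqrt{n/q}\le c\delta$.

The score of $\vartheta$ given $\mathcal D$ is $\psi+G^T\Lambda\xi$, and its conditional mean is zero. Multiplying this identity by $G/q$ gives
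$$\nu+\Xi\nu=-E[G\psi/q\mid\mathcal D].$$
Combine this with $\nu=E[\Lambda\xi\mid\mathcal D]$, using the weights $\lambda_k=\kappa_k/(\kappa_k+\iota)$:
$$\nu_k=E\big[(1-\lambda_k)\sqrt{\kappa_k}\,\xi_k-\lambda_k(G\psi)_k/q\ \big|\ \mathcal D\big]-\lambda_k(\Xi\nu)_k .$$
As $\xi,G,\psi$ are independent, the variable inside the conditional expectation has second moment
$$(1-\lambda_k)^2\kappa_k+\lambda_k^2\iota=(\kappa_k^{-1}+\iota^{-1})^{-1}.$$
Since $\|\Xi\nu\|_2\le c\delta\sqrt n$, it follows that
$$E|G^T\nu|^2=qE|\nu|^2+qE\,\nu^T\Xi\nu\le q\sum_k(\kappa_k^{-1}+\iota^{-1})^{-1}+c\delta qn.\tag{12}$$

By (9), (10) and (11), $E|a|^2\le\|a\|_2\|G^T\nu\|_2+c\delta qn$. Therefore $E|a|^2\le E|G^T\nu|^2+2c\delta qn$. Inserting (12) in (9) proves the lemma. ∎

### Proof of Theorem 4

Fix $L\ge2$. Give the columns of $\Theta$ independent priors $N(0,\tau^2(L/p)I)$. We may project each estimated column onto the ball of radius $K$. The event $\|\Theta\|>K$ then contributes $O(E\|\Theta\|_F^4)=o(\tau^2)$ to the Bayes risk. It thus suffices to bound the Bayes risk.

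For a given column, the other columns and their noises can be included in the seed. So assume $r=1$ and write $\theta=\tau\vartheta$.

*Independent blocks.* Fix $J$ and let $h=\lceil T/J\rceil$. Extend the stream to $J$ blocks of length $h$, the procedure ignoring the added observations. Reveal the last $d$ observations of each block, together with the exact values of $\vartheta^Tx_t$ at those times.

Given the revealed regressors, the other regressors in different blocks are independent. Each of their coordinate sequences is Gaussian with precision matrix $D_hD_h^T$. Their conditional means are linear combinations of revealed regressors, so the inner products of these means with $\theta$ are known. Subtract the means and diagonalize. Block $j$ becomes equivalent to
$$g_{jk},\qquad Y_{jk}=\sqrt{\kappa_k}\,g_{jk}^T\vartheta+\xi_{jk},\qquad\kappa_k=\tau^2/\omega_k^2,\qquad1\le k\le h-d,$$
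with independent standard Gaussian $g_{jk}$ and $\xi_{jk}$.

Put $n_1=\lceil p/(LJ)\rceil$ and $n_0=\lceil Lp/J\rceil+1$. By Lemma 1 and H4, for large $p$ we have $\kappa_k\le(p/(J(k-1)))^{2d}$ for all $k\ge2$. Uniformly for $2\le k\le n_0$, we also have $\kappa_k\le(1+o(1))(p/(\pi J(k-1)))^{2d}$. With (1), these bounds give
$$\kappa_k\le L^{2d}\ \ (k>n_1),\qquad J\sum_{k>n_0}\kappa_k\le\frac pL,\tag{13}$$
$$\sum_{k=2}^{n_0}\frac1{\kappa_k^{-1}+s}\le(1+o(1))\frac p{Jb_d}\,s^{1/(2d)-1}\qquad\text{uniformly in }s>0.\tag{14}$$

*Proof of (a).* For $k\le n_1$, also reveal $g_{jk}$, $Y_{jk}$ and $g_{jk}^T\vartheta$. Let $\mathcal V$ be the span of all the vectors revealed so far. The projection of $\vartheta$ on $\mathcal V$ is known, and $\mathcal V^\perp$ has dimension
$$q=p-J(n_1+d)\sim p(1-1/L).$$
Reveal the projections on $\mathcal V$ of all the other $g_{jk}$, and reveal $(g_{jk},Y_{jk})$ entirely for $k>n_0$. Let $\mathcal F_0$ consist of all this information and the seed.

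From now on, work in $\mathcal V^\perp$, identified with $\mathbb R^q$. Given $\mathcal F_0$, the unknown part of $\vartheta$ is Gaussian with precision matrix
$$(p/L)I+\sum_j\sum_{k>n_0}\kappa_kg_{jk}g_{jk}^T .$$
By (13), $\iota(\mathcal F_0)\le2p/(qL)\le5/L$ for large $p$.

Let $\mathcal F_j$ be generated by $\mathcal F_0$ and the states at the ends of blocks $1,\dots,j$, and put $\iota_j=\iota(\mathcal F_j)$. The next state is a function of $\mathcal F_j$ and of the $n=n_0-n_1$ unrevealed pairs in block $j+1$. These pairs satisfy the hypotheses of Lemma 3 with the constant $L^{2d}$. Moreover, $n/q\to(L+1)/J$ and $M/(nq)\to0$. For $J>L+1$, Lemma 3 and (14) give
$$\iota_{j+1}\le\iota_j+\frac\beta J\,\iota_j^{1-1/(2d)}+\frac eJ,\qquad\beta=\frac{1+o(1)}{(1-1/L)b_d},\qquad e=c(L,d)J^{-1/5}.$$

Set $\bar\iota_j=\iota_j+e(1-j/J)$. Then $\bar\iota_{j+1}\le\bar\iota_j+(\beta/J)\bar\iota_j^{1-1/(2d)}$. By concavity, $\bar\iota_j^{1/(2d)}$ increases by at most $\beta/(2dJ)$ at each step. Hence
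$$\iota_J^{1/(2d)}\le(5/L+e)^{1/(2d)}+\frac\beta{2d}.$$
The estimate is $\mathcal F_J$-measurable, so by (7) its Bayes risk is at least $\tau^2/\iota_J$. Letting $p$, then $J$, then $L$ tend to infinity gives (a).

*Proof of (b).* Take $J=1$ and reveal only the last $d$ observations and their exact inner products with $\vartheta$. Work in the orthogonal complement of these regressors, of dimension $q=p-d$. The Bayes risk divided by $\tau^2$ is at least
$$m=E\operatorname{tr}H^{-1}\le L,\qquad H=(p/L)I+\sum_k\kappa_kg_kg_k^T .$$
Let $H_k$ omit the $k$th term and put $q_k=g_k^TH_k^{-1}g_k$. Rank-one interlacing gives $Eq_k\le m'$, where $m'=m+L/p$. The leave-one-out identity reads
$$q=\frac pL\operatorname{tr}H^{-1}+\sum_k\frac{\kappa_kq_k}{1+\kappa_kq_k}.$$
Take expectations and apply Jensen's inequality. Bound the term $k=1$ by 1, the terms $2\le k\le n_0$ by (14), and the rest by (13). After division by $p$,
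$$1\le\frac{2m'}L+\frac{m'^{1/(2d)}}{b_d}+o(1).$$
Letting $p$ and then $L$ tend to infinity gives (b). ∎
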